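# Accuracy limits of stabilized sequential quadratic programming in Banach spaces: a sharp tolerance and a rank-one counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamakawa proved local quadratic convergence of a stabilized sequential quadratic programming (SQP) method in Banach spaces, assuming the strict Robinson constraint qualification, second-order sufficiency, and Lipschitz second derivatives. The subproblems are solved to within $\sigma^6$ in value, where $\sigma$ is the Karush–Kuhn–Tucker (KKT) residual. We determine the limits of this approach under the same assumptions. For optimization problems, $\sigma^5$ suffices, and no lower power suffices on any problem whose constraint derivative is nonzero at the solution. For variational problems, the infimal subproblem residual is at most a constant times $\sigma^2$ times the asymmetry of the Jacobian. Our main result shows that rank-one perturbations already attain this bound. We construct one optimization problem, over a specially designed cone in a Hilbert space, and arbitrarily small rank-one perturbations of its gradient that preserve all the assumptions. For each perturbation, the subproblem residual is bounded below by a positive multiple of $\sigma^2$ on an open set of iterates accumulating at the solution.

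## 1 Introduction

This paper concerns the optimization problem

$$
\operatorname*{minimize}_{x\in X}\ f(x)\quad\text{subject to}\quad G(x)\in K \tag{1}
$$

and the variational problem of finding $(x,\lambda)\in X\times Y$ with

$$
F(x)+G'(x)^*\lambda=0,\qquad \lambda\in\mathcal N_K(G(x)). \tag{2}
$$

Here $X$ is a real Banach space and $K$ is a nonempty closed convex subset of a real Hilbert space $Y$. The maps $f\colon X\to\mathbb R$ and $G\colon X\to Y$ are of class $C^2$, and $F\colon X\to X^*$ is of class $C^1$. For $F=f'$, problem (2) is the KKT system of (1). Other choices of $F$ describe variational inequalities and Nash equilibria.

Stabilized SQP was introduced by Wright [15] and developed by Hager [6]. In finite dimensions its local theory does not need $F$ to be a gradient. For smooth inequality constraints, Fernández and Solodov [5] proved solvability of the subproblems and superlinear convergence for (2) under a second-order sufficient condition (SOSC) alone. More recently, Hang and Sarabi [7] treated piecewise linear-quadratic composite problems, and Wu, Wang and Hu [16] showed that the primal iterates need not converge Q-superlinearly.

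The closest work in infinite dimensions is [10, 14, 17]. Kanzow and Steck [10] obtained an error bound for (2) under the strict Robinson constraint qualification (SRCQ) and the SOSC, and applied it to an augmented Lagrangian method. Uihlein and Wollner [14] proved quadratic convergence of stabilized SQP in Hilbert spaces for finitely generated cones and Fredholm constraint derivatives, under a stronger second-order condition. Yamakawa [17] proved quadratic convergence for (1) under the SRCQ and the SOSC. Since exact subproblem solutions are not guaranteed, that analysis uses $\sigma^6$-optimal solutions, from which Ekeland's principle produces points satisfying the subproblem's KKT system to within $2\sigma^3$.

We ask how far this use of approximate solutions can be taken. In view of [5] and [10], one would expect it to extend from (1) to (2). Under the SRCQ, the SOSC, and Lipschitz continuity of $F'$ and $G''$, we prove three results.

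- For (1), the tolerance $\sigma^6$ can be relaxed to $\sigma^5$. No lower power guarantees quadratic convergence on any problem with $G'\neq0$ at the solution (Theorem 1 and Corollary 1).
- For (2), the infimal subproblem residual is at most a constant times $\sigma^2$ times the asymmetry of the Jacobian (Theorem 2).
- This bound is attained by arbitrarily small rank-one perturbations of the gradient of one fixed problem (1). For these perturbations, a method demanding residual $o(\sigma^2)$ cannot take its first step from suitable points arbitrarily near the solution (Theorem 3).

The last result rests on an affine variational inequality, over a bounded closed convex set, whose operator is self-adjoint plus rank one and which has no approximate solutions (Proposition 2). Without the rank-one term, minimizing sequences are approximate solutions. If the self-adjoint term is positive semidefinite, the operator is pseudomonotone and exact solutions exist. The example shows that these two existence principles cannot be combined.

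Several related nonexistence results are known. Ernst and Théra [4] showed that a linear operator that is not pseudomonotone gives a variational inequality without exact solutions on some bounded closed convex set. Lin and Sternfeld [11] constructed Lipschitz maps without approximate fixed points. Simon and Tomkowicz [13] constructed a two-player Bayesian game without measurable approximate equilibria. We know of no earlier example in which a finite-rank departure from symmetry destroys approximate solvability.

Section 2 fixes the notation, and Section 3 describes the method. Section 4 proves the first two results, Section 5 constructs the counterexample, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Basic notation

We write $\langle\cdot,\cdot\rangle$ for dual pairings and $(\cdot,\cdot)$ for inner products, and identify Hilbert spaces with their duals. The closed unit ball of $X$ is $B_X$. The symbols $\mathcal T_K$, $\mathcal N_K$ and $P_K$ denote the tangent cone, normal cone and metric projection. We use that $I-P_K$ is nonexpansive and that $y-P_Ky\in\mathcal N_K(P_Ky)$.

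The space $V:=X\times Y$ carries the sum norm. A feasible point of a minimization problem is *$\varepsilon$-optimal* if its value exceeds the infimum by at most $\varepsilon$.

### 2.2 Regularity conditions

For $v=(x,\lambda)$, put $L(v):=F(x)+G'(x)^*\lambda$ and $H(v):=L_x(v)$, and define

$$
\sigma(v):=\|L(v)\|+\|G(x)-P_K(G(x)+\lambda)\|,\qquad
\operatorname{skew}(v):=\|H(v)-H(v)^{T}\|,
$$

where $\langle H^Td,d'\rangle:=\langle Hd',d\rangle$. The zeros of $\sigma$ are the solutions of (2), which we call KKT points. If $F=f'$, then $\operatorname{skew}(v)=0$.

**Definition 1.** Let $\bar v=(\bar x,\bar\lambda)$ be a KKT point, and let $K_0:=\{y\in K:(\bar\lambda,y-G(\bar x))=0\}$. The SRCQ holds at $\bar v$ if

$$
0\in\operatorname{int}\big(G(\bar x)+G'(\bar x)X-K_0\big).
$$

**Definition 2.** The SOSC holds at $\bar v$ if there are $c,\eta>0$ such that $\langle H(\bar v)d,d\rangle\ge c\|d\|^2$ on

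$$
C_\eta:=\{d\in X:\ \langle F(\bar x),d\rangle\le\eta\|d\|,\ G'(\bar x)d\in\mathcal T_K(G(\bar x))\}.
$$

For $F=f'$, these are the conditions of [17].

## 3 Stabilized SQP method

For an iterate $v=(x,\lambda)$ and a candidate successor $w=(z,\mu)$, set

$$
\begin{aligned}
\xi(v,w)&:=F(x)+H(v)(z-x)+G'(x)^*\mu,\\
y(v,w)&:=G(x)+G'(x)(z-x)-\sigma(v)(\mu-\lambda).
\end{aligned}
$$

The stabilized subproblem asks for $\xi(v,w)=0$ and $\mu\in\mathcal N_K(y(v,w))$. Its residual is

$$
R(v,w):=\|\xi(v,w)\|+\|y(v,w)-P_K(y(v,w)+\mu)\|.
$$

Note that $R(v,v)=\sigma(v)$. When $F=f'$, the subproblem is the KKT system of a quadratic program. Following [17], we localize that program with a small fixed radius $\nu>0$:

$$
\mathrm Q(v)\qquad
\begin{aligned}
&\operatorname*{minimize}_{w=(z,\mu)}&&\langle f'(x),z-x\rangle+\tfrac12\langle H(v)(z-x),z-x\rangle+\tfrac{\sigma(v)}2\|\mu\|^2\\
&\text{subject to}&&y(v,w)\in K,\quad\|z-x\|\le\nu .
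\end{aligned}
$$

**Algorithm 1.** Choose $v_0\in V$ and one of the two rules below. While $\sigma(v_k)>0$, take as $v_{k+1}$ any point $w$ that satisfies the chosen rule.

- *Value rule* (for $F=f'$): $w$ is $\sigma(v_k)^p$-optimal for $\mathrm Q(v_k)$.
- *Residual rule*: $R(v_k,w)\le\Theta\,\sigma(v_k)^q$ and $\|w-v_k\|\le\nu$.

The analysis in [17] uses the value rule with $p=6$. Its central step, Proposition 3(ii) there, provides a point $w$ with $R(v,w)\le2\sigma(v)^3$.

## 4 Local accuracy analysis

In this section $\bar v$ is a KKT point at which

- **(A1)** the SRCQ holds;
- **(A2)** the SOSC holds;
- **(A3)** $F'$ and $G''$ are Lipschitz continuous near $\bar x$.

We abbreviate $\bar y:=G(\bar x)$, $A:=G'(\bar x)$, $\bar H:=H(\bar v)$ and $\sigma:=\sigma(v)$. Constants in $O(\cdot)$ are independent of $v$, $w$ and $\varepsilon$. By (A1) and the open mapping theorem for closed convex multifunctions [1, Section 2.3], there is $\kappa>0$ with

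$$
\kappa B_Y\subset AB_X-(K_0-\bar y). \tag{3}
$$

The first two statements are variants of the error bound in [10] and the inexact Newton estimate in [9]. We prove them for completeness.

**Lemma 1.** *There are $\rho,\nu_0>0$ such that, for $\|d\|\le\nu_0$ and $y\in K$,*

$$
\langle\bar Hd,d\rangle+(\bar\lambda,\bar y-y)+\rho\|\bar y+Ad-y\|^2\ge\tfrac c2\|d\|^2 .
$$

*Proof.* Put $b:=(\bar\lambda,\bar y-y)\ge0$ and $\beta:=\bar y+Ad-y$. Then $\langle F(\bar x),d\rangle=b-(\bar\lambda,\beta)$. By (3), we can write $-\beta=\kappa^{-1}\|\beta\|(Ad'-y_0+\bar y)$ with $d'\in B_X$ and $y_0\in K_0$. The vector $h:=d+\kappa^{-1}\|\beta\|d'$ satisfies

$$
Ah=(y-\bar y)+\kappa^{-1}\|\beta\|(y_0-\bar y)\in\mathcal T_K(\bar y).
$$

Suppose that $b$ and $\|\beta\|$ are both at most $\theta\|d\|$. Then $\|h-d\|$ and $\langle F(\bar x),h\rangle$ are $O(\theta\|d\|)$. For a sufficiently small fixed $\theta>0$, this gives $h\in C_\eta$ and then $\langle\bar Hd,d\rangle\ge\frac c2\|d\|^2$.

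Otherwise $b+\rho\|\beta\|^2\ge\min\{\theta/\nu_0,\rho\theta^2\}\|d\|^2$. Choose $\nu_0$ and $\rho$ so that this minimum is at least $\|\bar H\|+c$. ∎

**Proposition 1.** *There are $m,r>0$ such that, for all $v,w$ within distance $r$ of $\bar v$,*

$$
m^{-1}\sigma\le\|v-\bar v\|\le m\sigma,\qquad R(v,\bar v)\le m\sigma^2,\qquad \|w-\bar v\|\le m\big(R(v,w)+\sigma^2\big).
$$

*Proof.* First let $v=\bar v$. Write $w=(\bar x+d,\mu)$ and $R:=R(\bar v,w)$, and put

$$
y:=P_K(\bar y+Ad+\mu),\qquad\beta:=\bar y+Ad-y,\qquad u:=\mu+\beta-\bar\lambda .
$$

Then $\bar\lambda+u\in\mathcal N_K(y)$, $\|\beta\|\le R$ and $\bar Hd+A^*u=O(R)$. Also, $u$ is bounded for $w$ near $\bar v$.

By (3), $\kappa\|u\|=(u,y_0-\bar y-Ad')$ for some $y_0\in K_0$ and $d'\in B_X$. Since

$$
(u,y_0-\bar y)=(\bar\lambda+u,y_0-\bar y)\le(\bar\lambda+u,y-\bar y),
$$

we obtain $\|u\|=O(\|d\|+R)$. Next, $(\bar\lambda+u,y-\bar y)\ge0$ gives $(\bar\lambda,\bar y-y)\le(u,Ad-\beta)$. Lemma 1 therefore yields

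$$
\tfrac c2\|d\|^2\le\langle\bar Hd+A^*u,d\rangle-(u,\beta)+\rho\|\beta\|^2=O(R\|d\|+R^2).
$$

Hence $\|w-\bar v\|=O(R(\bar v,w))$.

For general $v$, let $\delta:=\|v-\bar v\|$. Local Lipschitz continuity gives $\sigma=O(\delta)$. Taylor's formula and (A3) then give

$$
\xi_0:=\xi(v,\bar v)=O(\delta^2),\qquad\beta_0:=y(v,\bar v)-\bar y=O(\delta^2). \tag{4}
$$

Thus $R(v,\bar v)=O(\delta^2)$. The maps $\xi(v,\cdot)$ and $y(v,\cdot)$ are affine, and their linear parts differ from those at $\bar v$ by $O(\delta)$. Consequently,

$$
R(\bar v,w)\le R(v,w)+O(\delta^2+\delta\|w-\bar v\|).
$$

For small $\delta$ it follows that $\|w-\bar v\|=O(R(v,w)+\delta^2)$. Taking $w=v$ gives $\delta=O(\sigma)$, which completes the proof. ∎

Fix $0<\nu\le\frac12\min\{\nu_0,r\}$. On the set of $w=(z,\mu)$ with $y(v,w)\in K$ and $\|z-x\|\le\nu$, consider

$$
\varphi(w):=\langle F(x)+H(v)(\bar x-x),d\rangle+\tfrac12\langle H(v)d,d\rangle+\tfrac\sigma2\|\mu\|^2,\qquad d:=z-\bar x .
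$$

If $F=f'$, this is the objective of $\mathrm Q(v)$ up to an additive constant.

**Lemma 2.** *Let $v\ne\bar v$ be sufficiently close to $\bar v$, and let $0<\varepsilon\le\sigma^3$. Then $\varphi$ has $\varepsilon$-optimal points. Each such point $w$ satisfies $\|w-\bar v\|=O(\sigma)$, and there is $\hat w=(\hat z,\hat\mu)$ with*

$$
\|\hat w-w\|=O\big(\sqrt{\varepsilon/\sigma}\big),\qquad R(v,\hat w)\le\sqrt{\varepsilon/\sigma}+\tfrac12\operatorname{skew}(v)\|\hat z-\bar x\| .
$$

*Proof.* Write $y:=y(v,w)=\bar y+\beta_0+G'(x)d-\sigma(\mu-\bar\lambda)$. Expanding $\|\mu\|^2$ about $\bar\lambda$ shows that $\varphi$ differs by a constant from

$$
\psi(w):=\langle\xi_0,d\rangle+\tfrac12\langle H(v)d,d\rangle+(\bar\lambda,\bar y-y)+\tfrac\sigma2\|\mu-\bar\lambda\|^2 .
$$

We have $\|\bar y+Ad-y\|=O(\sigma^2+\sigma\|d\|+\sigma\|\mu-\bar\lambda\|)$. For small $\sigma$, Lemma 1 and (4) therefore give

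$$
\psi(w)\ge\tfrac c8\|d\|^2+\tfrac\sigma4\|\mu-\bar\lambda\|^2-O(\sigma^4).
$$

The point $(\bar x,\bar\lambda+\beta_0/\sigma)$ is feasible and has $\psi=O(\sigma^3)$. This proves the first two assertions.

For fixed $z$, the optimal $\mu$ is

$$
\mu(z):=\sigma^{-1}(I-P_K)\big(G(x)+G'(x)(z-x)+\sigma\lambda\big).
$$

It belongs to $\mathcal N_K(y(v,(z,\mu(z))))$ and is Lipschitz in $z$ with constant $O(1/\sigma)$. The function $\Phi(z):=\varphi(z,\mu(z))$ is of class $C^1$, and

$$
\varphi(z,\mu)\ge\Phi(z)+\tfrac\sigma2\|\mu-\mu(z)\|^2,\qquad
\Phi'(z)=\xi\big(v,(z,\mu(z))\big)-\tfrac12\big(H(v)-H(v)^T\big)d .
$$

If $w=(z,\mu)$ is $\varepsilon$-optimal, then $\|\mu-\mu(z)\|\le\sqrt{2\varepsilon/\sigma}$, and $z$ is $\varepsilon$-optimal for $\Phi$ on the ball $x+\nu B_X$. Ekeland's principle [3] gives a point $\hat z$ with $\|\hat z-z\|\le\sqrt{\varepsilon\sigma}$ that minimizes $\Phi+\sqrt{\varepsilon/\sigma}\,\|\cdot-\hat z\|$ on this ball. Since $\|\hat z-x\|=O(\sigma)$, it is an interior point, so $\|\Phi'(\hat z)\|\le\sqrt{\varepsilon/\sigma}$. Take $\hat w:=(\hat z,\mu(\hat z))$. ∎

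We can now identify the accuracy needed for optimization problems.

**Theorem 1.** *Assume (A1)–(A3) and $F=f'$. Let $v\ne\bar v$ be sufficiently close to $\bar v$, and let $0<\varepsilon\le\sigma^3$.*

1. *Every $\varepsilon$-optimal solution $w$ of $\mathrm Q(v)$ satisfies $\|w-\bar v\|=O(\sigma^2+\sqrt{\varepsilon/\sigma})$.*
2. *If $G'(\bar x)\ne0$, some $\varepsilon$-optimal solution satisfies $\|w-\bar v\|\ge\frac12\sqrt{\varepsilon/\sigma}$.*

*Proof.* For the first assertion, apply Proposition 1 to the point $\hat w$ of Lemma 2.

For the second, fix $h$ with $Ah\ne0$ and an $\varepsilon/4$-optimal point $w$. Let $\Delta:=s(\sigma h,G'(x)h)$, where $s\|G'(x)h\|=\frac12\sqrt{\varepsilon/\sigma}$. We have $y(v,w\pm\Delta)=y(v,w)$ and $s=O(\sigma)$, so both points $w\pm\Delta$ are feasible. For small $\sigma$,

$$
\varphi(w+\Delta)+\varphi(w-\Delta)-2\varphi(w)=\sigma^2s^2\langle H(v)h,h\rangle+\sigma s^2\|G'(x)h\|^2\le\varepsilon/2 .
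$$

The two values $\varphi(w\pm\Delta)$ are each at least $\inf\varphi$, and their sum is at most $2\inf\varphi+\varepsilon$. Thus both points are $\varepsilon$-optimal. Their multipliers are $\sqrt{\varepsilon/\sigma}$ apart, so one of them has the required distance from $\bar v$. ∎

**Corollary 1.** *Assume (A1)–(A3) and $F=f'$, and use the value rule with $v_0\neq\bar v$ sufficiently close to $\bar v$.*

1. *If $p>3$, every run stops at $\bar v$ or converges to it with Q-order at least $\min\{2,(p-1)/2\}$.*
2. *If $G'(\bar x)\neq0$ and $3<p<5$, some run from $v_0$ has Q-order exactly $(p-1)/2$.*

*In particular, when $G'(\bar x)\ne0$, the rule guarantees quadratic convergence if and only if $p\ge5$.*

*Proof.* Apply Theorem 1 with $\varepsilon=\sigma^p$ at each step, and use the equivalence of $\sigma$ and $\|v-\bar v\|$. The upper bound keeps all iterates near $\bar v$. For the second assertion, choose the point of Theorem 1(2) each time. If $p\le3$, the slow runs for exponent $4$ are also admissible. ∎

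The next theorem concerns the accuracy attainable for variational problems.

**Theorem 2.** *Assume (A1)–(A3). For $v$ sufficiently close to $\bar v$,*

$$
\inf_{\|w-v\|\le\nu}R(v,w)=O\big(\operatorname{skew}(v)\,\sigma(v)^2\big).
$$

*For $q=2$ and sufficiently large $\Theta$, Algorithm 1 with the residual rule is locally well defined and quadratically convergent.*

*Proof.* We may assume $v\ne\bar v$. Let $m$ be as in Proposition 1. If $m\operatorname{skew}(v)>1$, then $R(v,\bar v)\le m^2\operatorname{skew}(v)\sigma^2$. Otherwise, Lemma 2 and Proposition 1 give

$$
R(v,\hat w)\le\sqrt{\varepsilon/\sigma}+\tfrac12R(v,\hat w)+\tfrac m2\operatorname{skew}(v)\sigma^2,
$$

and we let $\varepsilon\to0$.

If $q=2$ and $\Theta\ge m$, acceptable points exist because $\bar v$ is one. By Proposition 1, each of them satisfies $\|w-\bar v\|\le m(\Theta+1)\sigma^2=O(\|v-\bar v\|^2)$. ∎

## 5 A rank-one counterexample

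We now show that Theorem 2 is sharp. We first build a game on the nonnegative integers that has no approximate equilibrium. We then realize it as an affine variational inequality, and finally as a stabilized subproblem.

The game has a symmetric part in the style of Motzkin and Straus [12], which confines the mass on positive indices to three consecutive ones. A small additional term depends on the strategy through a single scalar. It pushes that mass to the right when its total is $1$, and to the left when its total is about $1/2$. Surrounding a forward path by a backward flow is an idea from Hirsch, Papadimitriou and Vavasis [8].

For integers $i,k\ge0$, define

$$
a_{ik}:=\begin{cases}0,&|i-k|\le1,\\ 1/4,&|i-k|\ge2\text{ and }\min\{i,k\}=0,\\ 1,&\text{otherwise.}\end{cases}
$$

Let $[k]\in\{0,\dots,5\}$ be the residue of an integer $k$ modulo $6$. Put $\ell_0:=0$. For $k\ge1$, put $\ell_k:=4$ if $[k]\le2$ and $\ell_k:=6$ otherwise.

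Let $\gamma_0\equiv0$. For $k\ge1$, define $\gamma_k\colon\mathbb R\to[1,6]$ by

$$
\gamma_k(2):=1+[4-k],\quad\gamma_k(3):=1+[1-k],\quad\gamma_k(4):=1+[k+2],\quad\gamma_k(6):=1+[k+5],
$$

with linear interpolation between these nodes and constant extension outside $[2,6]$. Each $\gamma_k$ is $5$-Lipschitz. For $i\ge1$ and $j\ge2$, the definitions give

$$
\gamma_{i+1}(4)-\gamma_i(4)=1\ \text{ unless }[i]=3,\qquad\gamma_{i+1}(6)-\gamma_i(6)=1\ \text{ unless }[i]=0, \tag{5}
$$

$$
\gamma_{j-1}(2)-\gamma_j(2)=1\ \text{ unless }[j]=5,\qquad\gamma_{j-1}(3)-\gamma_j(3)=1\ \text{ unless }[j]=2. \tag{6}
$$

Set $\theta:=10^{-4}$. For a finitely supported probability vector $\pi=(\pi_k)_{k\ge0}$, define

$$
q_i(\pi):=\sum_ka_{ik}\pi_k,\qquad t(\pi):=\sum_k\ell_k\pi_k,\qquad c_i(\pi):=q_i(\pi)-\theta\gamma_i(t(\pi)).
$$

We regard $c_i(\pi)$ as the cost of index $i$.

**Lemma 3.** *For every finitely supported probability vector $\pi$, there are indices $i,k$ with $\pi_i>0$ and $c_i(\pi)>c_k(\pi)+\theta/2$.*

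*Proof.* Suppose not, and omit the argument $\pi$. Since $0\le\gamma_k\le6$,

$$
q_i\le q_k+7\theta\qquad\text{whenever }\pi_i>0\text{ and }k\ge0. \tag{7}
$$

Put $s:=1-\pi_0$, so that $q_0=(s-\pi_1)/4$. Let $j$ be the largest index in the support.

If $\pi_0>0$, then $j\ge3$. Otherwise $q_1=0$, and $c_1\le-\theta\le c_0-\theta$, contrary to our supposition. In this case (7) also gives $\pi_0/4\le q_j\le s/4+7\theta$. Hence

$$
s\ge\tfrac12-14\theta, \tag{8}
$$

and (8) is trivially true if $\pi_0=0$.

Let $i$ be the smallest positive index in the support. If $j\ge i+3$, every positive index in the support is at distance at least two from $i$ or from $j$. Then $s\le q_i+q_j\le s/2+14\theta$, contradicting (8). Thus $j\le i+2$.

*Case (a): $\pi_0=0$.* The support lies in $\{i,i+1,i+2\}$, so $q_{i+1}=0$ and $t\in[4,6]$. Moreover, $t=4$ if $[i]=0$, and $t=6$ if $[i]=3$. By (5) and linear interpolation, $\gamma_{i+1}(t)-\gamma_i(t)=1$ for every value of $[i]$. Hence $c_i-c_{i+1}\ge\theta$, a contradiction.

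*Case (b): $\pi_0>0$.* Now $j\ge3$ and the support lies in $\{0,j-2,j-1,j\}$. Therefore

$$
q_{j-1}=\pi_0/4,\qquad q_j=\pi_0/4+\pi_{j-2}.
$$

By (7), $\pi_{j-2}\le7\theta$. Since $\pi_1=0$ unless $j=3$, we have $\pi_1\le7\theta$. The inequality $q_0\le q_{j-1}+7\theta$ then gives $2s-1\le35\theta$. With (8), this shows that $|2s-1|\le35\theta$.

The number $t':=t/(2s)$ lies in $[2,3]$ and satisfies $|t-t'|\le105\theta$. It equals $2$ if $[j]=2$, and $3$ if $[j]=5$. By (6), $\gamma_{j-1}(t')-\gamma_j(t')=1$ for every value of $[j]$. Thus

$$
c_j-c_{j-1}\ge\theta(1-1050\theta)>\theta/2,
$$

again a contradiction. ∎

Products of Hilbert spaces in the following constructions carry their Hilbert norms.

**Proposition 2.** *There exist a separable Hilbert space $Z$, a nonempty closed convex set $C\subset\sqrt6\,B_Z$, a bounded self-adjoint operator $S$, a bounded rank-one operator $B$, and $b\in Z$ such that $T\zeta:=(S+B)\zeta+b$ satisfies*

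$$
\operatorname{gap}(\zeta):=\sup_{\zeta'\in C}(T\zeta,\zeta-\zeta')\ge10^{-12}\qquad\text{for all }\zeta\in C .
$$

*Proof.* Let $Z_0:=\ell^2\times\mathbb R^6$, with standard bases $(e_k)_{k\ge0}$ and $(e'_k)_{k=0}^5$ in the two factors, and put $\omega_k:=(e_k,e'_{[k]})$. Every real sequence that is $6$-periodic for $k\ge1$ has the form $((g,\omega_k))_{k\ge0}$ for some $g\in Z_0$. In particular, there are $h,g_2,\dots,g_6\in Z_0$ with

$$
(h,\omega_k)=\ell_k,\qquad(g_l,\omega_k)=\gamma_k(l).
$$

The matrix $(a_{ik})$ is the sum of a bounded symmetric tridiagonal matrix and the matrix with entries $1-\frac34(\mathbf 1_{i=0}+\mathbf 1_{k=0})$. By the preceding observation, the latter is represented on the $\omega_k$ by a self-adjoint operator of finite rank. Hence there is a bounded self-adjoint $S_0$ on $Z_0$ with $(S_0\omega_i,\omega_k)=a_{ik}$.

Index $\mathbb R^4$ by $l=2,\dots,5$, and let $Du:=\sum_lu_l(g_{l+1}-g_l)$. Define

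$$
Z:=Z_0\times\mathbb R^4,\qquad C:=\overline{\operatorname{conv}}\{\omega_k:k\ge0\}\times[0,1]^4,
$$

$$
S(\omega,u):=(S_0\omega-\theta Du,\ u-\theta D^*\omega),\qquad
B(\omega,u):=\big(0,\,-(h,\omega)(1,1,1,1)\big),
$$

and $b:=(-\theta g_2,(2,3,4,5))$.

The gap function is continuous because $C$ is bounded. It therefore suffices to consider $\zeta=(\omega,u)$ with $\omega=\sum_k\pi_k\omega_k$, where $\pi$ is a finitely supported probability vector. Suppose that $\operatorname{gap}(\zeta)\le\delta^2$ with $\delta:=10^{-6}$. The gap is a sum of two nonnegative terms, one for each factor of $C$, so each term is at most $\delta^2$.

The second component of $T\zeta$ is $u-u^\circ$, where $u^\circ_l:=t(\pi)-l+\theta(D^*\omega)_l$. If $\hat u$ is the projection of $u^\circ$ onto $[0,1]^4$, then

$$
\|u-\hat u\|^2\le(u-u^\circ,u-\hat u)\le\delta^2 .
$$

Let $\chi$ be the projection of $\mathbb R$ onto $[0,1]$. Since $|(D^*\omega)_l|\le5$, we obtain $|u_l-\chi(t(\pi)-l)|\le\delta+5\theta$.

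Let $\tilde c_k$ be the inner product of the first component of $T\zeta$ with $\omega_k$. The identity

$$
\gamma_k(t)=\gamma_k(2)+\sum_{l=2}^5\chi(t-l)\big(\gamma_k(l+1)-\gamma_k(l)\big)
$$

shows that $|\tilde c_k-c_k(\pi)|\le20\theta(\delta+5\theta)\le2\delta$ for all $k$.

The first term of the gap is $\sum_k\pi_k(\tilde c_k-\inf_i\tilde c_i)$. Thus $\pi$ has mass at most $\delta$ outside

$$
J:=\{k:\tilde c_k\le\inf_i\tilde c_i+\delta\}.
$$

As in the usual passage to well-supported equilibria [2], let $\pi'$ be $\pi$ conditioned on $J$. Then $\|\pi-\pi'\|_1\le2\delta$, so

$$
|c_k(\pi)-c_k(\pi')|\le2\delta(1+30\theta)\le3\delta .
$$

Consequently $c_i(\pi')\le c_k(\pi')+11\delta$ for all $k$ whenever $\pi'_i>0$. Since $11\delta<\theta/2$, this contradicts Lemma 3. ∎

Multiply $T$ by a positive constant so that $\|S\|+\|B\|+\|b\|\le1$, and let $\kappa_0>0$ be the resulting lower bound for the gap. Put $E:=Z\times\mathbb R$ and $e:=(0,1)\in E$, and define

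$$
K_1:=\{(\tau\zeta,\tau):\zeta\in C,\ \tau\ge0\},
$$

$$
N_0(\zeta,\tau):=\big(S\zeta+\tau b,\ (b,\zeta)\big),\qquad N_1(\zeta,\tau):=(B\zeta,0),\qquad N:=N_0+N_1 .
$$

The set $K_1$ is a closed convex cone, and $\|z\|\le3(e,z)$ on it. The operator $N_0$ is self-adjoint, $N_1$ has rank one, and all three operators have norm at most one. For $0<\varepsilon\le1/18$, let $M_\varepsilon z:=(e,z)e+\varepsilon Nz$. Then

$$
\|M_\varepsilon\|\le2,\qquad(M_\varepsilon z,z)\ge\tfrac1{18}\|z\|^2\quad\text{for }z\in K_1 . \tag{9}
$$

The same bounds hold with $N_0$ in place of $N$. Finally, fix the constants

$$
m_1:=6+90/\kappa_0,\qquad\Lambda:=2000m_1,\qquad m_2:=222(\Lambda+500),\qquad\alpha_0:=(4050m_2)^{-1}.
$$

The next lemma transfers Proposition 2 to a stabilized subproblem with parameter $s$.

**Lemma 4.** *Let $0<\varepsilon\le1/18$, $|\alpha|\le\alpha_0$ and $0\le s\le50|\alpha|$, and let $\lambda\in E$ satisfy $\|\lambda\|\le10|\alpha|$. For arbitrary $z,\mu\in E$, put $t:=\Lambda(\alpha^2-2\alpha(e,z))$ and $y:=z-s(\mu-\lambda)$. Then*

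$$
\varrho:=\|M_\varepsilon z-te+\mu\|+\|y-P_{K_1}(y+\mu)\|\ge250\,\varepsilon\alpha^2 .
$$

*Proof.* Put $\hat z:=P_{K_1}(y+\mu)$, $\hat\mu:=y+\mu-\hat z$, $d:=z-\hat z$ and $W:=\|z\|+\|\mu\|$. Then $\hat\mu\in\mathcal N_{K_1}(\hat z)$, $\|\hat\mu-\mu\|\le\varrho$, and

$$
\|M_\varepsilon z-te+\hat\mu\|\le\varrho,\qquad\|d\|\le\varrho+50|\alpha|W+500\alpha^2 . \tag{10}
$$

Write $\hat z=(\tau\zeta,\tau)$ with $\zeta\in C$ and $\tau\ge0$.

We first bound $t$ from above. Suppose that $\tau>0$ and let $\zeta'\in C$. The vector $k:=(\zeta-\zeta',0)$ satisfies

$$
\|k\|\le5,\qquad(e,k)=0,\qquad(\hat\mu,k)\ge0,\qquad(N\hat z,k)=\tau(T\zeta,\zeta-\zeta').
$$

Testing the first vector in (10) against $k$ and taking the supremum over $\zeta'$ gives

$$
\varepsilon\tau\kappa_0\le5(\varrho+\varepsilon\|d\|).
$$

This also holds if $\tau=0$. Next, test against $(\zeta,1)\in K_1$, whose inner product with $\hat\mu$ is nonpositive. We get $t\le6\|z\|+3\varrho\le18\tau+6\|d\|+3\varrho$. Together these bounds give

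$$
t\le m_1(\varrho/\varepsilon+\|d\|). \tag{11}
$$

We next bound $W$. The vector $g:=M_\varepsilon\hat z+\hat\mu$ has norm at most $|t|+\varrho+2\|d\|$. Since $(\hat\mu,\hat z)=0$, (9) gives $\|\hat z\|\le18\|g\|$ and then $\|\hat\mu\|\le37\|g\|$. Hence

$$
W\le111(|t|+\varrho+\|d\|)\le111\big((\Lambda+500)\alpha^2+2\varrho+(2\Lambda+50)|\alpha|W\big).
$$

The coefficient of $W$ on the right is at most $1/2$, so $W\le m_2(\alpha^2+\varrho)$.

Finally, insert (10) and (11) into $\Lambda\alpha^2\le t+2\Lambda|\alpha|W$ and divide by $m_1$:

$$
2000\alpha^2\le2\varrho/\varepsilon+500\alpha^2+4050|\alpha|W\le3\varrho/\varepsilon+501\alpha^2 .
$$

The claim follows. ∎

We now prove the main result.

**Theorem 3.** *There exist a separable Hilbert space $X=Y$, a closed convex cone $K\subset X$, a continuous cubic polynomial $f$ on $X$, and rank-one operators $B_n$ with $\|B_n\|\le1/n$ for $n\ge18$, such that the following hold with $G(x)=x$.*

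1. *For $F=f'$ and for every $F=f'+B_n$, the point $\bar v=(0,0)$ is a KKT point satisfying (A1)–(A3), with constants independent of $n$.*
2. *For each $n$, there is an open set $U_n\subset V$ with $\bar v$ in its closure such that, for $F=f'+B_n$ and all $v\in U_n$, we have $\sigma(v)>0$ and*

$$
\inf_{w\in V}R(v,w)\ \ge\ \frac{\sigma(v)^2}{10n}\ \ge\ \frac1{20}\operatorname{skew}(v)\,\sigma(v)^2 .
$$

*In particular, for each $F=f'+B_n$, each $q>2$ and each $\Theta>0$, there are starting points arbitrarily close to $\bar v$ at which no step satisfies the residual rule.*

*Proof.* Let $X$ be the Hilbert direct sum of copies of $E$ indexed by $j\ge18$. Let $K$ consist of those $x\in X$ whose components $x^j$ all lie in $K_1$. Define

$$
f(x):=\sum_{j\ge18}\Big(\frac12(e,x^j)^2+\frac\Lambda3(e,x^j)^3+\frac1{2j}(N_0x^j,x^j)\Big).
$$

Let $B_n$ act as $N_1/n$ on component $n$ and as zero on all other components.

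For each of the stated choices of $F$ we have $F(0)=0$, so $\bar v$ is a KKT point. The SRCQ holds because $G'$ is surjective. Since $C_\eta=K$, (9) gives the SOSC with $c=1/18$. The derivative $F'$ is Lipschitz with constant $2\Lambda$, and $\|F'(0)\|\le2$. This proves the first assertion.

Now fix $n$, let $F=f'+B_n$, and set

$$
U_n:=\big\{v=(x,\lambda):\ \|v\|<\min\{\alpha_0,\,10|(e,x^n)|\}\big\}.
$$

This set is open and has $\bar v$ in its closure. For $v\in U_n$, put $\alpha:=(e,x^n)$. Since $\Lambda\|x\|\le1$, we have $\|F(x)\|\le3\|x\|$, and hence

$$
\sigma(v)\le\|F(x)\|+\|\lambda\|+\|x\|+\|x+\lambda\|\le5\|v\|\le50|\alpha| .
$$

For any $w=(z,\mu)$, component $n$ of $\xi(v,w)$ equals

$$
M_{1/n}z^n-\Lambda\big(\alpha^2-2\alpha(e,z^n)\big)e+\mu^n .
$$

Component $n$ of $y(v,w)$ equals $z^n-\sigma(v)(\mu^n-\lambda^n)$, and $P_K$ acts componentwise. Lemma 4, with $\varepsilon=1/n$ and $s=\sigma(v)$, therefore gives

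$$
R(v,w)\ge\frac{250\alpha^2}{n}\ge\frac{\sigma(v)^2}{10n}.
$$

Taking $w=v$ shows that $\sigma(v)>0$. Finally, $\operatorname{skew}(v)=\|B_n-B_n^*\|\le2/n$. The last statement follows because $\sigma(v)\to0$ as $v\to\bar v$. ∎

Lemma 4 allows every stabilization parameter in $[0,\sigma(v)]$. The same lower bound therefore holds for the unstabilized Josephy–Newton subproblem.

## 6 Conclusions

Under the SRCQ, the SOSC and (A3), the approximate-solution approach of [17] has two exact limits. For optimization problems with $G'(\bar x)\ne0$, the value tolerance $\sigma^p$ guarantees quadratic convergence precisely when $p\ge5$. For variational problems, the worst-case attainable residual has order $\operatorname{skew}(v)\sigma(v)^2$. The $O(\sigma^3)$ residuals used in [17] can therefore cease to exist after an arbitrarily small rank-one perturbation of the gradient, whereas a residual tolerance $\Theta\sigma^2$ with large $\Theta$ remains attainable and gives quadratic convergence.

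The cone in Theorem 3 was designed for the purpose, and we have not optimized the constants. We leave open whether a finite-rank perturbation can have the same effect for pointwise bounds in $L^2$.
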